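# Hierarchical Matrix Completion at Shannon Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical rating model of Elmahdy, Ahn, Suh and Mohajer, the linear relations among the rating vectors of a cluster act as an error-correcting code. We ask how good this code is when it is long, random and unknown to the estimator, and we show that it attains Shannon capacity. Consider $g$ groups per cluster, $m=\Theta(g)$ items, and any rank $r$ from $\omega(\log g)$ up to linear in $g$. When the graph reveals the hierarchy, exact recovery has a sharp threshold where the capacity of a cluster's observations equals $r(g+m-r)$. In particular, a random $n\times m$ matrix of rank $r$ over a prime field needs $(1+o(1))\,r(n+m-r)/C_\theta$ noisy entries, where $C_\theta$ is the capacity of the noise channel. Below the threshold, the linear relations are asymptotically useless for predicting any entry. The proof trades clean rows for noisy rows at a fixed exchange rate, obtained from the polynomial Freiman–Ruzsa theorem.

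## 1 Introduction

A recommender system must predict a whole matrix of ratings from a few noisy entries. Two kinds of structure make this possible: the matrix has low rank, and users who are close in a social graph rate alike. Ahn et al. [3] quantified the value of the graph when each cluster of users has one rating vector.

Elmahdy, Ahn, Suh and Mohajer [1] brought low rank into this theory. Each of their clusters has three groups, with rating vectors $v_1$, $v_2$ and $v_1\oplus v_2$. Once the graph identifies the groups, the relation among these vectors works as a parity check and lowers the sample complexity. The sequel [2] replaces the parity check by a known $(g,r)$ MDS code of constant length, whose minimum distance then sets the threshold.

Nobody designs the relations among real users, however, and nobody tells them to the estimator. *How good an error-correcting code is linear dependence itself?* The matrices of rank at most $r$ look like a poor code. They form a nonlinear set of minimum Hamming distance one, and each entry depends on only $2r$ of the underlying parameters. We show that this set is nevertheless asymptotically as good as any code of its size.

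**Contributions:** First, we determine the sharp threshold for exact recovery at all ranks from superlogarithmic to linear (Theorem 1). This covers ordinary noisy matrix completion over a prime field. Second, we compute the mutual information at every sampling rate and show that the transition is all-or-nothing (Theorem 2). A main ingredient is a lower bound on the mutual information of *every* linear code containing a given random code (Lemma 3).

**Related works:** The thresholds in [1, 2] are for constant rank. Vishwanath [4] gave order-wise bounds for random low-rank matrices over finite alphabets, and Suh [5] defined a completion capacity for matrices drawn from a stochastic source. Tan, Balzano and Draper [6] treated linear rank with measurements that are random linear combinations of many entries. Algorithms for noiseless finite-field completion appear in [7, 8]. Yan et al. [9] proved that $O(\mu nr\log n)$ noiseless entries identify any fixed matrix of algebraic coherence $\mu$ over any field. For random matrices, Theorem 1 removes the logarithm, identifies the constant, allows noise and reaches linear rank. We know of no earlier sharp threshold for entrywise sampling over a finite field at these ranks.

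Two nearby results concern different objects. Pfister, Sprumont and Zémor [10] prove capacity results on erasure channels for tensor codes, whose component codes are known. Peled and Peleg [11] show that a parameter count is sharp for rigidity of random graphs in a range of dimensions below $\sqrt n$.

We use the polynomial Freiman–Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao [12, 13], previously applied to the capacity of Reed–Muller codes in [14]. We also borrow pinning [15], the derivative formula behind the area theorem [16], and the pigeonhole argument from the asymmetric Balog–Szemerédi–Gowers theorem [17]. Lemma 2 adapts ideas from the robustness of random tensor codes [18, 19].

**Notations:** Logarithms and entropies are in base $q$ unless stated otherwise. The Hamming distance is $d_{\rm H}$. For a subspace $L$, $\mathsf u_L$ is a fresh uniform element of $L$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

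## 2 Problem Formulation

**Setting:** Fix a prime $q$ and a number $c$ of clusters. A uniformly random partition $\mathcal Z$ splits $n=cgs$ users into $c$ clusters, each made of $g$ groups of $s\ge1$ users. All users in a group share a rating vector in $\mathbb F_q^m$. The rating vectors of a cluster are the rows of
$$R=UV,\qquad U\in\mathbb F_q^{g\times r},\quad V\in\mathbb F_q^{r\times m},$$
where $U$ and $V$ are uniform and independent, and are drawn afresh for each cluster. Let $M$ be the resulting $n\times m$ rating matrix.

The column space of $U$ takes the place of the MDS code of [2]. Some replacement is necessary, because nontrivial MDS codes over a fixed field have bounded length.

**Problem of interest:** Each entry of $M$ is observed independently with probability $p$. An observed value is replaced by a uniformly chosen different symbol with constant probability $\theta\in[0,1-1/q)$. Call the result $Y$. We also see a graph $\mathcal G$ with independent edges, of probability $\alpha$ within groups, $\beta$ between groups of one cluster, and $\gamma$ between clusters. The estimator receives $(Y,\mathcal G)$ and the parameters, but none of $\mathcal Z$, $U$ or $V$.

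We say that *the graph reveals the hierarchy* if $\mathcal Z$ can be recovered from $\mathcal G$ w.h.p., up to relabeling. This corresponds to the perfect clustering/grouping regime of [1], the one regime there in which the linear relations matter. For example, counting common neighbors achieves it if $\alpha>\beta>\gamma$ are constants and either $s=1$ or $s=\omega(\sqrt{n\log n})$. It holds trivially if $c=s=1$.

**Performance metric:** The error probability of an estimator $\psi$ is $P_e(\psi)=\mathbb P[\psi(Y,\mathcal G)\ne M]$. As is usual for random codes, and unlike in [1], it is averaged over $M$.

## 3 Optimal sample complexity

Throughout, $g\to\infty$, and for some constant $\kappa>0$,
$$m=\Theta(g),\qquad r\to\infty,\qquad r\le(1-\kappa)\min\{g,m\}.\tag{1}$$
The group size $s$ is unrestricted. Put $d=r(g+m-r)$.

Each entry of $R$ is seen through the *group channel*, which outputs $\mathrm{Bin}(s,p)$ independent noisy ratings of it. Let $T(p)$ be the capacity of this symmetric channel. The capacity of a single rating is
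$$C_\theta=1+(1-\theta)\log(1-\theta)+\theta\log\frac{\theta}{q-1}.$$

**Theorem 1 (Information-theoretic limits).** *Assume (1) and $r=\omega(\log g)$, and fix $\epsilon\in(0,1)$.*

*(a) If $gm\,T(p)\ge(1+\epsilon)d$ and the graph reveals the hierarchy, then some estimator has $P_e\to0$.*

*(b) If $gm\,T(p)\le(1-\epsilon)d$, then every estimator has $P_e\to1$, for all $\alpha,\beta,\gamma$.*

*The threshold $p^\star$ is therefore given by*
$$T(p^\star)=1-\Big(1-\frac rg\Big)\Big(1-\frac rm\Big).\tag{2}$$

*Proof sketch.* The complete proof is in the supplementary material. The difficulty is to learn the row space of $V$. To an observer who knows nothing yet, a clean row of $R$ reveals about $m-r$ symbols of information on this space, and a noisy row reveals about $mT-r$. We show that partial knowledge cannot make this ratio worse. Hence $g$ noisy rows are worth at least $g(mT-r)/(m-r)$ clean rows. This number reaches $r$ exactly at (2). A local argument then removes the remaining errors. ∎

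**Theorem 2 (All-or-nothing transition).** *Assume (1), and fix $\epsilon\in(0,1)$.*

*(a) For every $p$, $\ I(M;Y\mid\mathcal Z)=c\min\{gm\,T(p),d\}+o(d)$.*

*(b) Suppose $gm\,T(p)\ge(1+\epsilon)d$. If the graph reveals the hierarchy, or if $s\log g=o(r)$, then some estimator has $\mathbb E\,d_{\rm H}(\widehat M,M)=o(nm)$.*

*(c) Suppose $gm\,T(p)\le(1-\epsilon)d$. Fix a user $i$ and an item $j$, and let $Y^\circ$ be $Y$ without the ratings of $j$ by the group of $i$. Then $I(M_{ij};Y^\circ,\mathcal G,\mathcal Z)\to0$.*

Below the threshold, then, no estimator predicts a rating asymptotically better than a plurality vote inside the user's own group.

**Remark 1 (Ordinary matrix completion).** For $c=s=1$ we have $T(p)=pC_\theta$, and the optimal sample complexity is
$$nmp^\star=\frac{r(n+m-r)}{C_\theta}.$$
For example, a random binary $n\times n$ matrix of rank $n/2$ can be recovered exactly after each entry is flipped with probability $0.04$, but not with probability $0.05$. ∎

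**Remark 2 (Comparison with constant rank).** In the perfect clustering/grouping regime, the sample complexity of [1, 2] is
$$\frac{gc}{g-r+1}\cdot\frac{m\log m}{\big(\sqrt{1-\theta}-\sqrt{\theta/(q-1)}\big)^2}.$$
For $\log g\ll r\ll g$, we have $T(p^\star)\sim sp^\star C_\theta$, so (2) gives $cr(g+m)/C_\theta$ instead. The minimum distance and the factor $\log m$ disappear, and capacity replaces the Hellinger distance. ∎

**Remark 3 (Cost of learning the code).** If $U$ were known, each item would be a codeword of a known random code, with classical threshold $T=r/g$. Not knowing $U$ multiplies the required capacity by $1+(g-r)/m$. ∎

## 4 Proposed Estimator

We first simplify the group channel. Call a channel *$\tau$-regular* if it erases its input $x$ with probability $1-\pi$ and otherwise outputs $(\sigma,x+E)$. Here $(\sigma,E)$ is finitely valued and independent of $x$, and $\mathbb P[E=z\mid\sigma]\ge\tau$ for all $z$ and $\sigma$. Write
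$$h=H(E\mid\sigma),\qquad C=1-h,\qquad t=\pi C,$$
so that $t$ is its capacity. Erasing further outputs lowers $t$ to any desired value without changing $\tau$ or $C$.

**Lemma 1.** *For every $\eta\in(0,1/2)$ there is $\tau>0$, independent of $s$ and $p$, such that the group channel can be degraded to a $\tau$-regular channel with $t\ge(1-\eta)T(p)$ and $C\ge C_\theta/2$.*

The estimator for Theorem 1(a) has three phases. The last two are run on each cluster separately.

**Phase 1 (Recovery of the Hierarchy):** Recover $\mathcal Z$ from $\mathcal G$.

**Phase 2 (Almost Exact Recovery of Ratings):** Let $\widehat R$ be the entrywise maximum a posteriori (MAP) estimate of $R$.

**Phase 3 (Exact Recovery of Ratings):** Degrade the observations to a regular channel with $gmt=(1+\epsilon/2)d$. The *score* of a candidate value $x$ is $0$ at an erased entry, and $1+\log\mathbb P[E=y-x\mid\sigma]$ at an entry with output $(\sigma,y)$. A matrix *passes* if each of its rows and columns has total score at least $(1+3\epsilon/8)r$. Output any passing matrix of rank at most $r$ within distance $\delta^2gm/2$ of $\widehat R$, where $\delta$ is a small constant.

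Phases 2 and 3 use exhaustive search. We do not claim that the threshold can be reached in polynomial time.

# Supplementary Material

## S1 Assumptions and Tools

We assume (1), so $d=\Theta(rg)$. The probability $\pi_0=1-(1-p)^s$ that a group rates an item satisfies
$$C_\theta\pi_0\le T(p)\le\pi_0\le sp.$$
We use the following known facts.

**(T1) Subspaces and ranks.** The number of $j$-dimensional subspaces of $\mathbb F_q^k$ lies between $q^{j(k-j)}$ and $4q^{j(k-j)}$. A uniform $a\times b$ matrix with $a\le b$ has full rank with probability at least $\max\{1/4,\,1-q^{a-b}\}$. Its expected rank is $a-O(1)$.

**(T2) Kaimanovich–Vershik inequality.** For independent random vectors $A,B,D$,
$$H(A+B+D)-H(A+D)\le H(A+B)-H(A).$$

**(T3) Derivative formula.** Let $\widetilde Y_e$ be a noisy rating of $X_e$, with noise independent across $e$. Let $Y^{(p)}$ reveal each $\widetilde Y_e$ independently with probability $p$. Then
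$$\frac{\mathrm d}{\mathrm dp}I(X;Y^{(p)})=\sum_e I\big(X_e;\widetilde Y_e\mid Y^{(p)}_{\sim e}\big),$$
where $\sim e$ omits entry $e$. Each summand is nonincreasing in $p$. In particular, $T$ is concave.

**(T4) A single rating.** Let $\widetilde Y$ be a fresh noisy rating of a symbol $X$, and let $S$ be any side information. The transition matrix of the noise is invertible, so compactness gives two implications. If $I(X;\widetilde Y\mid S)\to0$, then $H(X\mid S)\to0$. If $I(\widetilde Y;S)\to0$, then $I(X;S)\to0$.

**(T5) Additive combinatorics.** For random vectors $A,B$ in $\mathbb F_q^k$, the Ruzsa distance is
$$\rho[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B),$$
where $A',B'$ are independent copies of $A,B$. Below, $K_0$ depends only on $q$.

1. For any joint law of $(A,B)$ and $S=A+B$ [12, Lemma A.2],
$$\sum_z\mathbb P[S=z]\,\rho\big[(A\mid S=z);(B\mid S=z)\big]\le3I(A;B)+2H(S)-H(A)-H(B).$$
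2. There is a subspace $L$ with $\rho[A;\mathsf u_L]\le K_0\,\rho[A;B]$ [13, Theorem 1.3].
3. Suppose a nonempty set $\mathcal S$ contains at least $|\mathcal S|^3/K$ solutions of $a-a'=b-b'$, where $K\ge2$. Then some subspace $W$ with $|W|\le|\mathcal S|$ has a coset containing at least $K^{-K_0}|\mathcal S|$ points of $\mathcal S$. This is the Balog–Szemerédi–Gowers theorem [17] followed by [13, Theorem 1.1].

## S2 Proof of Theorem 1

### S2.1 Achievability proof

Phase 1 succeeds w.h.p., so we analyze the later phases with the true $\mathcal Z$ and fix one cluster. The proof of Theorem 2(b), which does not use Theorem 1, shows that $d_{\rm H}(\widehat R,R)=o(gm)$ w.h.p. The next lemma describes the low-rank matrices near $R$. It is proved in Appendix A.

**Lemma 2.** *For every sufficiently small constant $\delta>0$, the following holds w.h.p. Every $R'$ of rank at most $r$ with $d_{\rm H}(R',R)\le\delta^2gm$ can be written as $U'V'$, where $U'$ differs from $U$ in at most $\delta g$ rows and $V'$ differs from $V$ in at most $\delta m$ columns.*

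Put $\eta=\epsilon/8$. Since $d\ge r\max\{g,m\}$, the channel in Phase 3 has $mt\ge(1+4\eta)r$ and $gt\ge(1+4\eta)r$. It also has $\pi=\Theta(r/g)$. Scores are bounded in absolute value by a constant $K$. The following three events hold w.h.p.

*(i) The matrix $R$ passes.* The true score of an entry has mean $t$ and variance $O(\pi)$. By Bernstein's inequality, each row or column fails with probability $\exp(-\Omega(r))=o(1/g)$.

*(ii) For every row $i$ and every $u\ne U_i$, the vector $uV$ scores less than $(1+\eta)r$ on row $i$. The analogous statement holds for columns.* Given $U$, the vector $(u-U_i)V$ is uniform and independent of the noise. Hence $\mathbb E\,q^{\text{score}}=1$. Markov's inequality and a union bound give failure probability at most $(g+m)q^{-\eta r}\to0$.

*(iii) For all row sets $\mathcal A$ and column sets $\mathcal B$ with $1\le k:=\max\{|\mathcal A|,|\mathcal B|\}\le\delta(g+m)$, at most $\eta rk/K$ entries of $\mathcal A\times\mathcal B$ are unerased.* For small $\delta$, the mean number is at most $k^2\pi\le\eta rk/(6K)$. The Chernoff bound gives failure probability at most $2^{-\eta rk/K}$. There are at most $((g+1)(m+1))^k$ pairs for each $k$, and $r=\omega(\log g)$.

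By (i), $R$ is a valid output of Phase 3. Suppose that $R'\neq R$ is another. Write $R'=U'V'$ as in Lemma 2, and let $\mathcal A$ and $\mathcal B$ index the altered rows of $U$ and columns of $V$. By symmetry, assume $|\mathcal A|\ge|\mathcal B|$, so that $\mathcal A\ne\varnothing$.

By (iii), some row $i\in\mathcal A$ has at most $\eta r/K$ unerased entries in $\mathcal B$. On this row, the scores of $U'_iV'$ and $U'_iV$ differ by at most $2\eta r$. By (ii), row $i$ of $R'$ scores less than $(1+3\eta)r$. Thus $R'$ does not pass, a contradiction. ∎

### S2.2 Converse proof

Reveal $\mathcal Z$ and fix one cluster. The graph and the other clusters are then independent of its matrix $R$ and its observations. By (T1), $R$ has rank $r$ w.h.p. The matrices of rank $r$ are equally likely, and each has probability at most $4q^{-d}$.

Let $Q$ be the law of the cluster's observations when the entries of $R$ are replaced by independent uniform symbols. Put $\imath=\log\big(P(Y\mid R)/Q(Y)\big)$. Given $R$, this is a sum of $gm$ independent terms whose law, by symmetry, does not depend on $R$.

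Each term has mean $T(p)$, and vanishes if the entry has no rating. Otherwise it equals $1+\log\mu(x)$, where $x$ is the true symbol and $\mu$ is its posterior under a uniform prior. Since $\sum_x\mu(x)\log^2\mu(x)$ is bounded, $\operatorname{Var}\imath=O(gm\pi_0)=O(d)$.

By Chebyshev's inequality, $\imath\le(1-\epsilon/2)d$ w.h.p. Any estimator therefore succeeds with probability at most
$$o(1)+\sum_y4q^{-d}\,q^{(1-\epsilon/2)d}\,Q(y)=o(1).\qquad\blacksquare$$

## S3 Proof of Theorem 2

### S3.1 The mutual information

Consider a $\tau$-regular channel. Let $E\in\mathbb F_q^N$ and $\sigma$ now consist of $N$ independent noise pairs $(\sigma_j,E_j)$. For a random vector $Z$ independent of them, define
$$\mathcal I(Z)=H(Z+E\mid\sigma)-Nh.$$
This is the information about $Z$ carried by $N$ unerased outputs. For a subspace $L$, put $\mathcal I(L)=\mathcal I(\mathsf u_L)$. Then $\mathcal I(\mathbb F_q^N)=NC$, and
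$$0\le\mathcal I(L')-\mathcal I(L)\le\dim L'-\dim L\qquad\text{for }L\subseteq L'.\tag{3}$$

**Lemma 3 (Supercodes of a random code).** *Let $\mathcal V$ be the row space of a uniform $r\times N$ matrix. Fix $\tau,\zeta>0$. With probability $1-o(1)$ as $N\to\infty$, uniformly in $r$ and in the $\tau$-regular channel, every subspace $L\supseteq\mathcal V$ satisfies*
$$\mathcal I(L)\ge\min\{NC,\ r+C(\dim L-r)\}-\zeta N.$$

Taking $L=\mathcal V$ and using (T1) recovers the classical bound
$$\mathbb E\,\mathcal I(\mathcal V)\ge\min\{NC,r\}-o(N).\tag{4}$$

A *clean row* is $X=uV$ for a fresh uniform $u\in\mathbb F_q^r$. The corresponding *noisy row* $Y_X$ is its channel output, and $\Omega$ is the set of unerased positions. Let $X'$ be a second clean row.

**Lemma 4 (Exchange rate).** *Fix $\tau$, and suppose that $mt\ge r$ and $m\pi=O(r)$. Put $\lambda=(mt-r)/(m-r)$. Let $F$ be finitely valued and independent of $(X,X',Y_X)$ given $V$. Then*
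$$I(V;Y_X\mid F)\ge\lambda\,I(V;X\mid F)-K_1\,I(X_\Omega;X'_\Omega\mid F,\Omega)-o(r).$$
*Here $K_1$ depends only on $q$, and the error term is uniform in $F$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 2(a).* Given $\mathcal Z$, the clusters are independent. Fix one, and write $Y$ for its observations. The upper bound follows from $I(R;Y)\le gmT(p)$ and $H(R)\le d+O(1)$.

For the lower bound, apply Lemma 1 with arbitrarily small $\eta$, and erase further outputs if necessary. It suffices to prove $I(R;Y)\ge gmt-o(d)$ for a $\tau$-regular channel with $gmt\le d$ and $C\ge C_\theta/2$. Such a channel has $m\pi=O(r)$.

The rows are independent given $V$, so
$$I(R;Y)=I(V;Y)+g\,I(X;Y_X\mid V).$$
Since $|\Omega|$ has mean $m\pi$ and variance $O(r)$, (4) gives $I(X;Y_X\mid V)\ge\min\{mt,r\}-o(r)$. This settles the case $mt\le r$. If $mt>r$, then $0<\lambda\le1$ and $g\lambda\le r$, and it remains to show
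$$I(V;Y)\ge g\lambda(m-r)-o(d).\tag{5}$$

Let $F_{a,k}$ consist of $a$ clean rows and $k$ noisy rows, all independent given $V$. Define
$$J(a,k)=I(V;F_{a,k}),\qquad \xi(a,k)=I(X_\Omega;X'_\Omega\mid F_{a,k},\Omega).$$
Conditioning on all of $X'$ instead of $X'_\Omega$ shows that
$$\xi(a,k)\le H(X_\Omega\mid F_{a,k},\Omega)-H(X_\Omega\mid F_{a+1,k},\Omega).$$
Hence $\sum_a\xi(a,k)\le m\pi$ for each $k$.

We now interpolate from clean rows to noisy rows. Let $w=\lceil\sqrt r\rceil$. Let $a_0$ be uniform on $\{0,\dots,w-1\}$, and let $B_l\sim\mathrm{Bin}(l,\lambda)$ be independent of it. Put
$$\Psi(k)=\mathbb E\,J(a_0+B_{g-k},\,k),\qquad0\le k\le g.$$
The variable $a=a_0+B_{g-k-1}$ takes each value with probability at most $1/w$. The chain rule and Lemma 4 therefore give
$$\begin{aligned}\Psi(k+1)-\Psi(k)&=\mathbb E_a\big[I(V;Y_X\mid F_{a,k})-\lambda I(V;X\mid F_{a,k})\big]\\&\ge-K_1m\pi/w-o(r)=-o(r).\end{aligned}$$
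Summing over $k$ yields $\Psi(g)\ge\Psi(0)-o(d)$.

At one end, $\Psi(g)\le I(V;Y)+wm$, and $wm=o(d)$. At the other end, let $U^{(a)}$ be a uniform $a\times r$ matrix with $a\le r$. Then
$$J(a,0)\ge H(U^{(a)}V\mid U^{(a)})-ar\ge a(m-r)-O(m).$$
Since $J(a,0)$ is nondecreasing in $a$ and $g\lambda\le r$,
$$\Psi(0)\ge(m-r)\,\mathbb E\min\{B_g,r\}-O(m)\ge g\lambda(m-r)-O(m\sqrt r).$$
This proves (5). ∎

### S3.2 Above the threshold

Let $p_0=p/(1+\epsilon)$. Concavity gives $gmT(p_0)\ge d$, so part (a) gives $H(M\mid Y^{(p_0)},\mathcal Z)=o(d)$.

If the graph reveals the hierarchy, put $S=\mathcal Z$. Otherwise let $S$ be constant, and note that $H(\mathcal Z)\le n\log(cg)=o(d)$. In both cases $H(M\mid Y^{(p_0)},S)=o(d)$. By (T3),
$$(p-p_0)\sum_{e\in[n]\times[m]}I\big(M_e;\widetilde Y_e\mid Y^{(p)}_{\sim e},S\big)\le H(M\mid Y^{(p_0)},S)=o(d).$$
The summands are equal by symmetry, and $pnm\ge gmT(p)\ge d$. So each summand tends to zero, and (T4) gives $H(M_e\mid Y,S)\to0$.

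The entrywise MAP estimate thus makes $o(nm)$ errors in expectation. In the first case, replacing $\mathcal Z$ by its estimate adds $o(nm)$ more. This proves (b). ∎

### S3.3 Below the threshold

Condition on $\mathcal Z$ and fix a cluster. Write $Y_e$ for the group-channel output at entry $e$ of $R$. By symmetry, we must show $I(R_{11};Y_{\sim11})\to0$. This quantity is nondecreasing in $p$, and $T(1)\ge C_\theta$. We may therefore assume $gmT(p)=\Theta(d)$.

Choose $\delta>0$ with $(1+\delta)^2(1-\epsilon)\le1$. Extend $U$ by $\lfloor\delta g\rfloor$ rows and $V$ by $\lfloor\delta m\rfloor$ columns. This gives a $g'\times m'$ matrix $R'$ with observations $Y'$, and $g'm'T(p)\le d\le r(g'+m'-r)$. Order its entries lexicographically. By part (a),
$$\sum_eI(Y'_e;Y'_{<e})=\sum_eI(R'_e;Y'_e)-I(R';Y')\le g'm'T(p)-I(R';Y')=o(d).$$

At least $\delta^2gm$ entries are the last entry of some $g\times m$ subarray. By exchangeability, each of them contributes at least $I(Y_{11};Y_{\sim11})$. Hence
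$$I(Y_{11};Y_{\sim11})=o\big(d/(gm)\big)=o(\pi_0).$$
The output $Y_{11}$ contains a rating with probability $\pi_0$, independently of $R$ and $Y_{\sim11}$. So a single rating $\widetilde Y$ of $R_{11}$ has $I(\widetilde Y;Y_{\sim11})\to0$. Now (T4) proves (c). ∎

## Appendix A: Proofs of Lemmas for Theorem 1

### A.1 Proof of Lemma 1

We take $\pi=\pi_0$. If $\theta=0$, then $T(p)=\pi_0$. Keep one rating and add symmetric noise of a small constant level.

If $\theta>0$, keep at most the first $\ell$ ratings. Let $\sigma$ record how many were kept and their differences from the first. Let $E$ be the noise in the first. This channel is regular with $\tau=(\theta/(q-1))^\ell$. The capacity lost is at most $\pi_0$ times the entropy of a uniform symbol given $\ell$ ratings. For a large constant $\ell$, this is at most $\eta C_\theta\pi_0\le\eta T(p)$.

In both cases, $C=t/\pi_0\ge(1-\eta)C_\theta$. ∎

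### A.2 Proof of Lemma 2

Take $\delta\le\kappa/2$. Delete the rows in which $R'-R$ has more than $\delta m$ nonzero entries, and the columns in which it has more than $\delta g$. This deletes at most $\delta g$ rows and $\delta m$ columns. The remaining $g'\times m'$ block has $g'-r\ge\kappa g/2$ and $m'-r\ge\kappa m/2$. Let $U_0$, $V_0$ and $D$ be the restrictions of $U$, $V$ and $R'-R$ to it.

There is $\zeta=\zeta(\delta)$, tending to zero with $\delta$, such that $q^{\zeta g}$ bounds both the number of possible blocks and the number of possibilities for one row or column of $D$. By (T1), w.h.p. $U_0$ and $V_0$ have rank $r$ for every block.

A matrix of rank $k$ is determined by the $k$ rows and $k$ columns through an invertible minor. Each block therefore admits at most $(gm)^kq^{2k\zeta g}$ matrices $D$ of rank $k$.

Fix a block and such a $D$ with $k\ge1$, and condition on $V_0$ having rank $r$. We bound the probability that $U_0V_0+D$ has rank at most $r$. Let $x$ be the dimension of the row space of $D$ modulo that of $V_0$. Put $k_0=\lceil\kappa k/2\rceil$, so that $k_0\le\min\{k,m'-r\}$.

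*Case $x<k_0/2$.* A fixed $k_0$-dimensional subspace of the row space of $D$ then meets the row space of $V_0$ in dimension at least $j=\lceil k_0/2\rceil$. The row space of $V_0$ is a uniform $r$-dimensional subspace, so this has probability at most
$$4q^{j(k_0-j)}q^{-j(m'-r)}\le4q^{-k_0(m'-r)/4}.$$

*Case $x\ge k_0/2$.* Condition on $V_0$, and change the column basis so that $V_0=[I_r\ \ 0]$. Then $U_0V_0+D=[U_0+D_1\ \ D_2]$, where $D_2$ has rank $x$. Modulo the column space of $D_2$, the matrix $U_0+D_1$ is a uniform $(g'-x)\times r$ matrix. Its kernel must have dimension at least $x$, which has probability at most
$$4q^{x(r-x)}q^{-x(g'-x)}\le4q^{-k_0(g'-r)/2}.$$

The total is at most $8q^{-bkg}$ for a constant $b>0$ independent of $\delta$. For small $\delta$, a union bound over blocks, $k$ and $D$ shows that w.h.p. $D=0$ for every $R'$.

Finally, write $R'=U'V'$ with inner dimension $r$. On the block, $U'_0V'_0=U_0V_0$ has rank $r$. Thus $U'_0=U_0P$ and $V'_0=P^{-1}V_0$ for an invertible $P$. Replacing $(U',V')$ by $(U'P^{-1},PV')$ proves the lemma. ∎

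## Appendix B: Proofs of Lemmas for Theorem 2

### B.1 Proof of Lemma 3

Fix a small $\eta>0$. Call a subspace $L'$ *closed* if
$$\mathcal I(L'')-\mathcal I(L')\ge\eta(\dim L''-\dim L')\qquad\text{for all }L''\supseteq L'.$$
Given $L$, choose $L'\supseteq L$ minimizing $\mathcal I(L')-\eta\dim L'$. Then $L'$ is closed, and $\mathcal I(L)\ge\mathcal I(L')-\eta N$. It therefore suffices to treat closed subspaces.

Let $L'$ be closed, of codimension $k$. If $k<\sqrt\eta N$, then (3) gives $\mathcal I(L')\ge NC-\sqrt\eta N$. So assume $k\ge\sqrt\eta N$.

Let $A$ be a $k\times N$ parity-check matrix of $L'$, with columns $a_1,\dots,a_N$. Let $Z=\sum_jE_ja_j$ be the syndrome of the noise. Then
$$\mathcal I(L')=NC-k+H(Z\mid\sigma).\tag{6}$$
Closedness, applied to the preimage under $A$ of a subspace $W\subseteq\mathbb F_q^k$, says that
$$H(Z+\mathsf u_W\mid\sigma)-H(Z\mid\sigma)\ge\eta\dim W.\tag{7}$$

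The next lemma says that $Z$ can hide a further noise symbol in only a few directions. It is proved in B.2.

**Lemma 5.** *Let $(\sigma_0,E_0)$ be a fresh noise pair. If (7) holds for all $W$, and $N\ge N_0(q,\tau,\eta)$, then the set*
$$\mathcal P=\{a\in\mathbb F_q^k:\ H(E_0\mid Z+E_0a,\sigma,\sigma_0)\ge\eta\}$$
*has at most $q^{\eta N}$ elements.*

Put $Z_j=\sum_{l\le j}E_la_l$. Then
$$H(Z_j\mid\sigma)-H(Z_{j-1}\mid\sigma)=h-H(E_j\mid Z_j,\sigma)\ge0.$$
Call column $j$ *free* if $H(E_j\mid Z_j,\sigma)<\eta$. If $H(Z\mid\sigma)\le hf-\eta N$ for some real $f$, then summing over $j$ shows that at most $f$ columns are free.

A column $a_j$ that is not free lies in the set $\mathcal P_j$, defined like $\mathcal P$ with $Z_{j-1}$ in place of $Z$. This set depends only on $a_1,\dots,a_{j-1}$. Given $\sigma$, the vector $Z-Z_{j-1}$ is independent of $Z_{j-1}$, so data processing gives $\mathcal P_j\subseteq\mathcal P$.

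We can now count. Choose the free positions, and then the columns in order. At most $2^Nq^{kf+\eta N^2}$ matrices $A$ of rank $k$ have a closed kernel and satisfy $H(Z\mid\sigma)\le hf-\eta N$. Each such kernel has at least $q^{k^2}/4$ parity-check matrices, all with the same value of $H(Z\mid\sigma)$. It contains $\mathcal V$ with probability $q^{-kr}$.

Take $f=k+r-2\sqrt\eta N$. The probability that some such kernel contains $\mathcal V$ is at most
$$\sum_{\sqrt\eta N\le k\le N}4\cdot2^Nq^{k(f-k-r)+\eta N^2}\le4N\,2^Nq^{-\eta N^2}\to0.$$
Outside this event, every closed $L'\supseteq\mathcal V$ with $k\ge\sqrt\eta N$ has $H(Z\mid\sigma)\ge h(k+r)-3\sqrt\eta N$. By (6),
$$\mathcal I(L')\ge r+C(\dim L'-r)-3\sqrt\eta N.$$
Choosing $4\sqrt\eta\le\zeta$ completes the proof. ∎

### B.2 Proof of Lemma 5

All error terms here depend only on $q$, $\tau$, $\eta$ and $N$. Let $P_\sigma$ be the law of $Z$ given $\sigma$, and put $f_a(\sigma,z)=\sqrt{P_\sigma(z+a)}$. Use the inner product $\langle f,f'\rangle=\mathbb E_\sigma\sum_zff'$, and define $\varphi(a)=\langle f_0,f_a\rangle$. The $f_a$ are unit vectors, and $\langle f_a,f_{a'}\rangle=\varphi(a-a')\in[0,1]$.

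**Step 1: Reduction to a level set.** By the Bhattacharyya bound, $E_0$ can be guessed from $(Z+E_0a,\sigma)$ with error probability at most $\sum_{b\in\mathbb F_q\setminus\{0\}}\varphi(ba)$. By Fano's inequality, there is $\epsilon_0=\epsilon_0(q,\eta)\in(0,1)$ such that each $a\in\mathcal P$ has $\varphi(ba)\ge\epsilon_0$ for some $b\ne0$.

Put $\epsilon_{i+1}=\epsilon_i^2/2$ and $\mathcal S_i=\{a:\varphi(a)\ge\epsilon_i\}$. These sets are nested and contain $0$, and $|\mathcal P|\le q|\mathcal S_0|$.

**Step 2: Finding a subspace.** Let $l=\lfloor\frac12\log_2N\rfloor$, so that $\epsilon_l\ge q^{-O(\sqrt N)}$. Since $|\mathcal S_l|\le q^N$, some $i<l$ has $|\mathcal S_{i+1}|\le q^{N/l}|\mathcal S_i|$. For independent uniform $a,a'\in\mathcal S_i$,
$$\mathbb E\,\varphi(a-a')=\|\mathbb Ef_a\|^2\ge\langle f_0,\mathbb Ef_a\rangle^2\ge\epsilon_i^2.$$
Hence $\mathbb P[a-a'\in\mathcal S_{i+1}]\ge\epsilon_{i+1}$. By Cauchy–Schwarz, the number of solutions of $a-a'=b-b'$ in $\mathcal S_i$ is at least
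$$\epsilon_{i+1}^2|\mathcal S_i|^4/|\mathcal S_{i+1}|\ge q^{-o(N)}|\mathcal S_i|^3.$$

By (T5.3), some subspace $W$ with $|W|\le|\mathcal S_i|$ has a coset $x+W$ containing at least $q^{-o(N)}|\mathcal S_i|$ points of $\mathcal S_i$. In particular,
$$|\mathcal P|\le q^{o(N)}|W|.\tag{8}$$
Let $\bar f_x$ be the average of $f_a$ over $a\in x+W$. The average of $\varphi$ over this coset is $\langle\bar f_0,\bar f_x\rangle$, and $\|\bar f_x\|=\|\bar f_0\|$. Therefore
$$\mathbb E\,\varphi(\mathsf u_W)=\|\bar f_0\|^2\ge\langle\bar f_0,\bar f_x\rangle\ge q^{-o(N)}.\tag{9}$$

**Step 3: The subspace is small.** Let $Q_\sigma$ be the law of $Z+\mathsf u_W$ given $\sigma$, and put $\Lambda=\ln\big(P_\sigma(Z)/Q_\sigma(Z)\big)$. Since $Q_\sigma$ averages $P_\sigma$ over cosets of $W$, the mean $\mu=\mathbb E\Lambda$ equals $\ln q$ times the left side of (7).

Fix $j$, and let $P^{(j)}_\sigma$ be the law of $Z-E_ja_j$ given $\sigma$. By regularity, $P_\sigma(Z)$ lies between $\tau\Sigma$ and $\Sigma$, where
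$$\Sigma=\sum_{b\in\mathbb F_q}P^{(j)}_\sigma(Z-ba_j).$$
This sum does not depend on $(\sigma_j,E_j)$. The same reasoning applies to $Q_\sigma(Z)$. Changing one pair $(\sigma_j,E_j)$ thus changes $\Lambda$ by at most $2\ln(1/\tau)$. McDiarmid's inequality gives
$$\mathbb P[\Lambda<\mu/2]\le\exp(-\Omega(\mu^2/N)).$$

Now use concavity of the square root, followed by Cauchy–Schwarz and $\mathbb E\exp(-\Lambda)\le1$:
$$\begin{aligned}\mathbb E\,\varphi(\mathsf u_W)&\le\mathbb E_\sigma\sum_z\sqrt{P_\sigma(z)Q_\sigma(z)}=\mathbb E\exp(-\Lambda/2)\\&\le\exp(-\mu/4)+\mathbb P[\Lambda<\mu/2]^{1/2}.\end{aligned}$$
Together with (9), this forces $\mu=o(N)$. Then (7) gives $\dim W=o(N)$, and (8) gives $|\mathcal P|\le q^{o(N)}$. ∎

### B.3 Proof of Lemma 4

In Steps 1 and 2, fix a value of $\Omega$ whose size $N$ satisfies $NC\ge r$. Restrict all vectors to $\Omega$, and let $\mathcal V$ be the row space of the restricted $V$. Since $C$ is bounded away from $1$ in terms of $\tau$, we have $\dim\mathcal V=r$ w.h.p. Put $\xi=I(X;X'\mid F)$.

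**Step 1: Given the data, a new row is nearly uniform on a subspace.** Let $S=X+X'$ and $F'=(F,S)$. Given $(V,F)$, the vectors $X$ and $S$ are independent and uniform on $\mathcal V$. Hence
$$H(S\mid F)=H(X\mid F),\qquad H(X\mid F')=H(X\mid F)-\xi.$$
Apply (T5.1) for each value of $F$, and then (T5.2) for each value of $F'$. We obtain a subspace $L=L(F')$ such that the Ruzsa distance between $\mathsf u_L$ and the conditional law of $X$ has mean at most $3K_0\xi$.

For any random vector $Z$,
$$2\rho[Z;\mathsf u_L]=\big(H(Z+\mathsf u_L)-H(Z)\big)+H(Z\bmod L),$$
and both terms on the right are nonnegative. Thus
$$H(X+\mathsf u_L\mid F')-H(X\mid F')=O(\xi),\qquad H(X\bmod L\mid F')=O(\xi).\tag{10}$$
Given $(V,F')$, the vector $X$ is uniform on $\mathcal V$. The second bound in (10) therefore gives both
$$\mathbb E[\dim(L+\mathcal V)-\dim L]=O(\xi),\qquad\mathbb E\dim L\ge H(X\mid F)-O(\xi).\tag{11}$$

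**Step 2: The effect of noise.** By (T2), applied for each value of $\sigma$, any random vector $Z$ satisfies
$$\mathcal I(Z)\ge\mathcal I(Z+\mathsf u_L)-\big(H(Z+\mathsf u_L)-H(Z)\big).$$
Also $\mathcal I(Z+\mathsf u_L)\ge\mathcal I(L)$. Apply these to the conditional law of $X$ given $F'$, and use (10), (11) and (3):
$$I(X;Y_X\mid F)\ge I(X;Y_X\mid F')\ge\mathbb E\,\mathcal I(L+\mathcal V)-O(\xi).$$
The first inequality holds because conditioning lowers the output entropy and leaves the noise entropy unchanged.

Put $\lambda_N=(NC-r)/(N-r)$, so that $0\le\lambda_N\le C$. For $r\le x\le N$,
$$\min\{NC,\ r+C(x-r)\}\ge r+\lambda_N(x-r).$$
Lemma 3 holds for all supercodes of $\mathcal V$ at once, so it applies to $L+\mathcal V$ although $L$ depends on the data. Its failure event costs $o(N)$ in expectation. With (11), we obtain
$$I(X;Y_X\mid F)\ge r+\lambda_N\big(H(X\mid F)-r\big)-O(\xi)-o(N).\tag{12}$$

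**Step 3: The effect of erasures.** Return to vectors of length $m$, and put $\Gamma=I(V;X\mid F)$. Let $\bar H(N)$ be the average of $H(X_\Omega\mid F)$ over sets of size $N$, and let $\bar\xi(N)$ be the average of $I(X_\Omega;X'_\Omega\mid F)$.

By submodularity of entropy, $\bar H$ is concave. By (T1), $\bar H(r)\ge r-O(1)$ and $\bar H(m)\ge r+\Gamma-O(1)$. Hence, for $N\ge r$,
$$\bar H(N)-r\ge\frac{N-r}{m-r}\,\Gamma-O(1).$$
Averaging (12) over sets of size $N$ now gives
$$I\big(X;Y_X\mid F,\,|\Omega|=N\big)\ge r+\frac{NC-r}{m-r}\,\Gamma-O(\bar\xi(N))-o(N).$$

If $NC<r$, the left side is at least $NC-o(N)$, by conditioning on $V$ and using (4). The same bound then holds after subtracting $r-NC$.

Finally, average over $N\sim\mathrm{Bin}(m,\pi)$. We have $\mathbb E[NC]=mt\ge r$ and $\mathbb EN=O(r)$. So $\mathbb E(r-NC)_+=O(\sqrt r)$, and the terms $o(N)$ average to $o(r)$. It follows that
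$$I(X;Y_X\mid F)\ge r+\lambda\Gamma-K_1I(X_\Omega;X'_\Omega\mid F,\Omega)-o(r).$$
Since $I(V;Y_X\mid F)=I(X;Y_X\mid F)-I(X;Y_X\mid V)$ and $I(X;Y_X\mid V)\le r$, the lemma follows. ∎
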